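# Kernel density estimation for binned data: a short proof of convergence for every bandwidth

Claude

*Autonomous unpublished manuscript*

Blower and Kelsall defined a kernel density estimate for binned data as the fixed point of a nonlinear operator, and showed that the iterates converge geometrically under conditions on the bins, counts and bandwidth. An elementary proof is given which needs none of these conditions. The operator contracts the entropy of the fixed point relative to the iterate, by an explicit factor that depends only upon the ratio of the largest bin-width to the bandwidth. Uniqueness of the fixed point follows, as does geometric convergence in entropy, in $L^1$ and in transportation cost.

*Keywords:* binned data; density estimation; EMS algorithm; relative entropy; strong data processing inequality

## 1. Introduction

This paper concerns the iteration by which Blower and Kelsall (2002) compute a smooth density from a histogram. The bins $A_1,\dots,A_m$ are intervals of positive length which partition a compact interval $A$. Of $N$ observations, $n_j>0$ fall in $A_j$, and we put $p_j=n_j/N$. The kernel is the Gaussian density of bandwidth $h>0$,

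$$K(x)=(2\pi h^2)^{-1/2}\exp\{-x^2/(2h^2)\}.$$

Write $g[E]=\int_E g$. When $g\geqslant0$ gives finite positive mass to each bin, let $g^{(j)}=g\,\mathbb I_{A_j}/g[A_j]$ be its conditional density on $A_j$. The operator and the iteration are

$$Tg=\sum_{j=1}^m p_j\,K*g^{(j)},\qquad \hat f_{k+1}=T\hat f_k\quad(k\geqslant0).\tag{1.1}$$

We compare probability densities by the relative entropy $S(f|g)=\int f\log(f/g)$.

Blower and Kelsall (2002, Theorems 1.1 and 7.1) show that $T$ has a smooth fixed point $\hat f$. Under several inequalities linking $h$, the $A_j$ and the $p_j$, they show that $S(\hat f_k|\hat f)$ and $\int|\hat f_k-\hat f|$ decay geometrically when $\hat f_0$ is the histogram. Their proof sets the gain from smoothing, obtained from the heat flow and a logarithmic Sobolev inequality, against a loss from binning. The loss depends on the bin masses of the current iterate, so they must also estimate these masses and construct an invariant set on which the estimates persist.

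The scheme (1.1) is a continuous form of the smoothed EM (EMS) algorithm of Silverman *et al.* (1990), and Braun *et al.* (2005) study it for interval-censored data. Fan *et al.* (2011) obtain global convergence of discretized EMS when the bandwidth is sufficiently large. Crucinio *et al.* (2023) review this work and prove that a continuous EMS map has a fixed point. We know of no earlier convergence theorem for (1.1) that covers all bandwidths.

To state the result, let

$$D(s)=\int_{-s}^{s}K(x)\,\mathrm dx,\qquad \delta=\max_j|A_j|,\qquad \rho=\frac{D(\delta/2)}{D(\delta)}<1 .$$

**Theorem 1.1.** *For all bins, counts and bandwidths, $T$ has exactly one fixed point $\hat f$. It is a smooth, positive and rapidly decreasing probability density, and every positive continuous density $g$ on $\mathbb R$ satisfies*

$$S(\hat f|Tg)\leqslant\rho\,S(\hat f|g).\tag{1.2}$$

*If $\hat f_0$ is the histogram, or any other density that gives positive mass to each bin, then there is a constant $C$ such that*

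$$S(\hat f_k|\hat f)\leqslant C\rho^{k}\quad(k\geqslant2),\qquad \int_{-\infty}^\infty|\hat f_k-\hat f|\,\mathrm dx\leqslant C\rho^{k/2}\quad(k\geqslant0).$$

**Corollary 1.2.** *One can realize $\hat f$ and all the $\hat f_k$ $(k\geqslant 1)$ as the densities of random variables $X$ and $X_k$ on one probability space, so that $\mathbb E|X-X_k|^2\leqslant C'\rho^{k/2}$ for some constant $C'$.*

The simplification comes from placing $\hat f$ in the *first* argument of $S$. The chain rule for entropy then weights the bins by the masses $\hat f[A_j]$, which do not change during the iteration, and binning costs a factor $p_j/\hat f[A_j]$ on the $j$th bin. We shall see that the fixed-point equation forces smoothing to gain a factor $\rho\hat f[A_j]/p_j$ on the same bin. The unknown masses cancel, and so never have to be estimated.

Section 2 constructs the fixed point. Section 3 proves an entropy inequality for families of intervals, from which Section 4 derives the gain from smoothing. Section 5 completes the proofs. Beyond elementary analysis, we use only Schauder's theorem and Jensen's inequality.

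## 2. Existence of the fixed point

The argument in this section is that of Blower and Kelsall (2002, Theorem 3.1), with a more convenient convex set.

**Proposition 2.1.** *The operator $T$ has a fixed point $\hat f$ which is a smooth, positive and rapidly decreasing probability density.*

**Proof.** Let $\mathbb S\subset C(A)$ consist of the functions with values in $[K(|A|),K(0)]$ and Lipschitz constant at most $\|K'\|_\infty$. This set is convex, and it is compact by the Arzelà–Ascoli theorem. It contains the restriction to $A$ of each translate $K(\cdot-y)$ with $y\in A$. Since $Tg$ is an average of these translates, $T$ maps $\mathbb S$ into itself. The map is continuous because $g[A_j]\geqslant K(|A|)|A_j|$ on $\mathbb S$.

Schauder's theorem states that a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. So $Tg=g$ on $A$ for some $g\in\mathbb S$. Put $\hat f=Tg$ on all of $\mathbb R$. As $T$ uses only values on $A$, we have $T\hat f=\hat f$. The other properties hold because $\hat f$ is the convolution of $K$ with a compactly supported density. □

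## 3. Entropy and intervals

Jensen's inequality gives the log-sum inequality

$$\Big(\int u\Big)\log\frac{\int u}{\int v}\leqslant\int u\log\frac uv\tag{3.1}$$

for positive integrable functions on any measure space. In particular, $S$ is non-negative and jointly convex. Positive densities $f$ and $g$ on $\mathbb R$ also satisfy

$$\sum_{j=1}^m f[A_j]\,S(f^{(j)}|g^{(j)})\leqslant S(f|g).\tag{3.2}$$

Indeed, with $A_0=\mathbb R\setminus A$, the right-hand side exceeds the left by the sum of the non-negative quantities $f[A_0]S(f^{(0)}|g^{(0)})$ and $\sum_{j=0}^m f[A_j]\log(f[A_j]/g[A_j])$.

The following lemma bounds the entropy that remains when a point of $[0,1]$ is replaced by a random interval containing it. Consider a family of intervals $J\subseteq[0,1]$ of positive length, indexed measurably by a space with a finite measure $\nu$. For $t\in[0,1]$, write $J_t^-=J\cap[0,t]$ and $J_t^+=J\cap(t,1]$.

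**Lemma 3.1.** *Let $\gamma\geqslant0$, and suppose that*

$$\nu\{J\ni t\}=1,\qquad \int|J_t^-|\,|J_t^+|\,\mathrm d\nu\geqslant(1-\gamma)\,t(1-t),\qquad 0<t<1.\tag{3.3}$$

*Then every positive continuous probability density $r$ on $[0,1]$ satisfies*

$$\int|J|\log\frac{|J|}{r[J]}\,\mathrm d\nu\leqslant-\gamma\int_0^1\log r(s)\,\mathrm ds .$$

**Proof.** By (3.3) and Fubini's theorem, $\int|J|\,\mathrm d\nu=1$ and $\int|J_t^+|\,\mathrm d\nu=1-t$. It suffices to show, for each $\gamma'>\gamma$, that

$$F=\int|J|\log\frac{r[J]}{|J|}\,\mathrm d\nu-\gamma'\int_0^1\log r(s)\,\mathrm ds\geqslant0 .$$

Since $F$ is continuous under uniform convergence of $\log r$, we may replace $r$ by a step density

$$r\propto\exp\Big(\sum_{i=1}^q d_i\,\mathbb I_{(t_i,1]}\Big),\qquad 0=t_0<t_1<\dots<t_q<t_{q+1}=1 .$$

With the nodes $t_i$ fixed, $F$ is a function of $d\in\mathbb R^q$ which vanishes at $d=0$. Let $R(s)=\int_0^s r$. Then $\partial(\log r)/\partial d_i=\mathbb I_{(t_i,1]}-\{1-R(t_i)\}$ is bounded, so $F$ is continuously differentiable, and with $t=t_i$ we have

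$$\frac{\partial F}{\partial d_i}=\int|J|\,\frac{r[J_t^+]}{r[J]}\,\mathrm d\nu-\{1-R(t)\}+\gamma'\{t-R(t)\}.\tag{3.4}$$

We claim that each $d\neq0$ has a coordinate with $d_i\,\partial F/\partial d_i>0$. Moving that coordinate slightly towards zero decreases $F$. The minimum of $F$ on any cube $[-\ell,\ell]^q$ must then occur at $d=0$, and the lemma follows.

To prove the claim, note that $d\ne0$ implies $R(t_i)\neq t_i$ for some $i$. The reflection $s\mapsto1-s$ preserves (3.3) and permutes the products $d_i\,\partial F/\partial d_i$, so we may assume that $R(t_i)<t_i$ for some $i$. We compare $R$ with the Möbius maps

$$M(s)=\frac{(1-\theta)s}{1-\theta s},\qquad 0\leqslant\theta<1 .$$

These fix $0$ and $1$, and for $0<s<1$ the value $M(s)$ decreases from $s$ to $0$ as $\theta$ increases. Choose the least $\theta$ for which $M\leqslant R$ at every node. Then $\theta>0$, and $M(t)=R(t)$ at some interior node $t=t_i$. As $M$ is strictly convex and $R$ is linear between nodes, we have $M\leqslant R$ throughout $[0,1]$, and

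$$r(t-)\leqslant\frac{M(t)-M(t_{i-1})}{t-t_{i-1}}<\frac{M(t_{i+1})-M(t)}{t_{i+1}-t}\leqslant r(t+).$$

Thus $d_i>0$. With $c=\theta/(1-\theta t)>0$, direct calculation gives

$$t-R(t)=c\,t(1-t),\qquad M(t+u)-M(t)=\frac{M'(t)\,u}{1-cu}\quad(-t\leqslant u\leqslant 1-t).\tag{3.5}$$

For a given $J$, put $a=|J_t^-|$ and $b=|J_t^+|$. Suppose that both are positive. Since $M\leqslant R$ with equality at $t$,

$$r[J_t^-]=R(t)-R(t-a)\leqslant\frac{M'(t)\,a}{1+ca},\qquad r[J_t^+]=R(t+b)-R(t)\geqslant\frac{M'(t)\,b}{1-cb}.$$

Consequently

$$|J|\,\frac{r[J_t^+]}{r[J]}\geqslant(a+b)\,\frac{b(1+ca)}{a(1-cb)+b(1+ca)}=b+c\,ab .$$

When $a=0$ or $b=0$, the two ends of this inequality are equal. Substituting into (3.4), and using (3.3) and (3.5), we obtain

$$\frac{\partial F}{\partial d_i}\geqslant(1-t)+(1-\gamma)\{t-R(t)\}-\{1-R(t)\}+\gamma'\{t-R(t)\}=(\gamma'-\gamma)\{t-R(t)\}>0 .$$

This proves the claim. □

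**Remark.** Lemma 3.1 resembles the block factorizations of entropy used for spin systems (see Blanca *et al.* 2021), with the arguments of $S$ reversed. It is also a non-local analogue of the axially symmetric case of the inequality of Onofri (1982), surveyed by Dolbeault *et al.* (2015). The extremals of that inequality come from Möbius maps, which suggested the comparison functions above.

## 4. Smoothing on one bin

**Proposition 4.1.** *Let $I$ be a compact interval of length at most $\delta$. Let $\varphi$ and $\psi$ be probability densities which are positive and continuous on $I$ and vanish elsewhere. If $K*\varphi\leqslant\lambda\varphi$ on $I$, then*

$$S(K*\varphi\,|\,K*\psi)\leqslant\rho\lambda\,S(\varphi|\psi).$$

**Proof.** Let $\Phi:I\to[0,1]$ be the distribution function of $\varphi$. Fix $x\in I$ and put $t=\Phi(x)$. We first show that

$$Q:=\iint_{y<x<y'}D(y'-y)\,\varphi(y)\varphi(y')\,\mathrm dy\,\mathrm dy'\leqslant\lambda\,t(1-t).\tag{4.1}$$

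The function $V=D*\varphi$ has $V'=2K*\varphi\leqslant2\lambda\varphi$ on $I$, so

$$V(y')-V(y)\leqslant2\lambda\{\Phi(y')-\Phi(y)\},\qquad y<y'\text{ in }I .$$

Integrate this against $\varphi(y)\varphi(y')$ over $y<x<y'$. The right-hand side gives $\lambda t(1-t)$. Since $D$ is odd, $\int_{y>x}V\varphi=Q=-\int_{y<x}V\varphi$, so the left-hand side gives $tQ+(1-t)Q=Q$. This proves (4.1).

Next we slice the kernel into its level sets. Let $\nu$ be Lebesgue measure on the set of $(z,v)\in\mathbb R\times(0,\infty)$ for which the interval

$$J=\Phi\big(\{y\in I:K(z-y)>v\}\big)$$

is non-empty. This set has finite area, and each such $J$ has positive length. The density $r=(\psi/\varphi)\circ\Phi^{-1}$ on $[0,1]$ satisfies

$$S(\varphi|\psi)=-\int_0^1\log r,\qquad K*\varphi(z)=\int|J|\,\mathrm dv,\qquad K*\psi(z)=\int r[J]\,\mathrm dv .$$

Applying (3.1) in the variable $v$ and integrating over $z$, we find that

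$$S(K*\varphi\,|\,K*\psi)\leqslant\int|J|\log\frac{|J|}{r[J]}\,\mathrm d\nu .$$

By Lemma 3.1, it remains to check (3.3) with $\gamma=\rho\lambda$.

The ratio $D(s/2)/D(s)=\int_0^sK(u/2)\,\mathrm du\big/\int_0^s2K(u)\,\mathrm du$ increases with $s>0$, because $K(u/2)/K(u)$ increases with $u>0$. Hence $D(s/2)\leqslant\rho D(s)$ for $0\leqslant s\leqslant\delta$. For $y\leqslant y'$ in $I$, it follows that

$$\nu\{J\ni\Phi(y),\Phi(y')\}=\int\min\{K(z-y),K(z-y')\}\,\mathrm dz=1-D\Big(\frac{y'-y}2\Big)\geqslant1-\rho D(y'-y).$$

Taking $y=y'$ gives the first condition in (3.3). Integrating against $\varphi(y)\varphi(y')$ over $y<x<y'$, and using (4.1), gives the second:

$$\int|J_t^-|\,|J_t^+|\,\mathrm d\nu\geqslant t(1-t)-\rho Q\geqslant(1-\rho\lambda)\,t(1-t).\qquad\square$$

**Remark.** The number $D(|y'-y|/2)$ is the total variation distance between $K(\cdot-y)$ and $K(\cdot-y')$. Its supremum is Dobrushin's coefficient, which bounds the contraction of relative entropy by a theorem of Cohen *et al.* (1993); see also Polyanskiy and Wu (2016). Lemma 3.1 allows us to use instead its average over the pairs separated by a point $x$. The slicing of the kernel is the standard device behind slice sampling (Neal 2003).

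## 5. Convergence of the iteration scheme

**Proof of Theorem 1.1.** Take $\hat f$ from Proposition 2.1 and put $\alpha_j=\hat f[A_j]$. Keeping just one term of the equation $T\hat f=\hat f$, we have

$$p_j\,K*\hat f^{(j)}\leqslant\hat f=\alpha_j\hat f^{(j)}\qquad\text{on }A_j .$$

So Proposition 4.1 applies on the closure of $A_j$, with $\varphi=\hat f^{(j)}$, $\psi=g^{(j)}$ and $\lambda=\alpha_j/p_j$. Joint convexity, that proposition and (3.2) give in turn

$$S(\hat f|Tg)\leqslant\sum_{j=1}^m p_j\,S(K*\hat f^{(j)}|K*g^{(j)})\leqslant\rho\sum_{j=1}^m\alpha_j\,S(\hat f^{(j)}|g^{(j)})\leqslant\rho\,S(\hat f|g).$$

This is (1.2).

Let $L=\{K(0)/K(|A|)\}^2=\exp(|A|^2/h^2)$. On $A$, the functions $\hat f$ and $\hat f_k$ $(k\geqslant1)$ lie between $K(|A|)$ and $K(0)$, so the ratio of their conditional densities on any bin lies in $[1/L,L]$. By (1.1), the ratio $u_k=\hat f_k/\hat f$ therefore lies in $[1/L,L]$ on all of $\mathbb R$ when $k\geqslant2$. In particular $S(\hat f|\hat f_2)\leqslant\log L$, and (1.2) yields

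$$S(\hat f|\hat f_k)\leqslant\rho^{k-2}\,|A|^2/h^2,\qquad k\geqslant2.\tag{5.1}$$

By Taylor's theorem, $(u-1)^2\leqslant2L^2(u-1-\log u)$ for $0<u\leqslant L$. Since $\int(u_k-1)\hat f=0$, we deduce that

$$\chi_k^2:=\int(u_k-1)^2\hat f\leqslant2L^2S(\hat f|\hat f_k)=O(\rho^k),\qquad k\geqslant2 .$$

Now $S(\hat f_k|\hat f)\leqslant\chi_k^2$ because $\log u\leqslant u-1$, and $\int|\hat f_k-\hat f|\leqslant\chi_k$ by the Cauchy–Schwarz inequality. The $L^1$ distance never exceeds $2$, so enlarging $C$ covers $k=0,1$.

Finally, any fixed point may serve as $\hat f_0$. The resulting constant sequence converges to $\hat f$, which proves uniqueness. □

**Proof of Corollary 1.2.** We use the usual maximal coupling. Let $X$ have density $\hat f$. For each $k$, put $X_k=X$ with conditional probability $\min\{1,\hat f_k(X)/\hat f(X)\}$, and otherwise draw $X_k$ from the density proportional to $(\hat f_k-\hat f)_+$. Then $X_k$ has density $\hat f_k$, and

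$$\mathbb E|X-X_k|^2\leqslant2\,\mathbb E\{(X^2+X_k^2)\mathbb I_{[X\neq X_k]}\}=2\int x^2|\hat f_k-\hat f|\,\mathrm dx .$$

This is finite for $k=1$. For $k\geqslant2$, the Cauchy–Schwarz inequality bounds it by $2(\int x^4\hat f)^{1/2}\chi_k=O(\rho^{k/2})$. □

**Remarks.** The bound (5.1) does not involve the counts. For example, $\rho\approx0.56$ when $\delta=h$, and $\rho\approx0.80$ when $\delta=2.5h$, as in Figure 1 of Blower and Kelsall (2002). Like their convergence theorem, Theorem 1.1 is one-dimensional. Our proof uses the order of the line, and we make no claim for bins in $\mathbb R^d$.
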